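\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bP}{\bm{P}}
\newcommand{\tP}{\widetilde{\bm{P}}}
\newcommand{\mhat}{\widehat{\bm{m}}}
\newcommand{\vhat}{\widehat{\bm{v}}}
\newcommand{\vtil}{\widetilde{\bm{v}}}
\newcommand{\Proj}{\mathcal{P}_{\Theta}}
\DeclareMathOperator{\Diag}{Diag}
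\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Tail Bound Suffices: A Short Proof of the Tracking Guarantee for Adam in Nonstationary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahu, Sarkar, Hogan and Wells proved a high-probability bound on the distance between projected Adam and a moving minimizer under adaptive strong monotonicity. We give a short, self-contained proof of their theorem. It uses one tail bound, for the norm of a single noise vector, and is deterministic from then on. The original proof obtains the factor $(1-\beta_1)/(1+\beta_1)$ in the noise term from martingale concentration. We obtain it by taking a convex combination of a worst-case error bound and the squared diameter of the domain. The conclusion is slightly stronger: the first-moment transient disappears, the step size may be four times larger, and all constants are explicit. The same argument proves their high-probability bound on the projected stationarity gap.
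\end{abstract}

\section{Introduction}
Let $\Theta\subset\mathbb{R}^d$ be compact and convex, and suppose that samples $X_t$ arrive from laws $\Pi_t$ that change over time. Using one stochastic gradient per round, an optimizer tries to stay near
\begin{equation}\tag{Opt}\label{eq:opt}
 \bth_t^\star\in\argmin_{\bth\in\Theta}G_t(\bth),\qquad
 G_t(\bth)=\E_{X\sim\Pi_t}[g(\bth,X)].
\end{equation}
The main theorem of Sahu, Sarkar, Hogan and Wells \cite[Theorem~3.1]{SSHW26} bounds the tracking error of Adam \cite{KB15} on this problem. The bound accounts for the starting point, the motion of the minimizer, and each of Adam's two moment estimates.

Their proof uses three concentration estimates. The first bounds each noise vector. The second is a Bernstein inequality for centered squared gradients. The third is a martingale inequality for the exponentially weighted noise in the momentum. It produces a time-dependent variance factor, which is split into its limit $(1-\beta_1)/(1+\beta_1)$ and a transient, and then summed along the tracking recursion. A triangle inequality cannot detect such cancellation, so the third estimate looks essential. This leads to the question:
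\begin{center}
\emph{Does the tracking theorem need any cancellation between the noise of different rounds?}
\end{center}

\textbf{Our contributions.} We show that it does not.
\begin{enumerate}
\item \textbf{The diameter replaces martingale concentration.} The hypotheses force $\mu\le L/\epsilon$, where $\mu$ is the monotonicity modulus, $L$ is the smoothness constant, and $\epsilon$ is Adam's stabilizer. On a domain of diameter $R$, the squared error therefore never exceeds $L^2R^2/(\mu\epsilon)^2$. The bound to be proved already contains $\beta_1^2$ times this quantity. So we may give weight $\beta_1^2$ to this trivial estimate and weight $1-\beta_1^2$ to one that ignores noise averaging altogether. The latter weight is within a factor of four of $(1-\beta_1)/(1+\beta_1)$.

\item \textbf{One error estimate for tracking and stationarity.} With cancellation no longer needed, Adam can be treated as a preconditioned gradient method with a bounded gradient error. One lemma bounds this error using only the first of the three estimates above. A contraction step then gives the tracking theorem, and a descent step gives the stationarity theorem \cite[Theorem~4.1]{SSHW26}. Both hold for all $\beta_1,\beta_2\in(0,1)$ under the original hypotheses.
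\end{enumerate}

\subsection{Related Work}
The closest work is \cite{SSHW26}, which contains the only earlier proof of these theorems that we know. We take the setting and the statements from it. We also reuse, and prove again, its elementary observations: mean gradients are bounded by $LR$, past gradients carry total weight at most $\beta_1$, and the second moment satisfies the identity \eqref{eq:videntity}. The predictable surrogate for an adaptive step size goes back to \cite{WWB18}, and was used for Adam in \cite{DBBU20}.

Tracking bounds under drift were proved for stochastic gradient methods in \cite{CDH23} and for momentum methods in \cite{SHW26}. Zheng, Jin and Guo \cite{ZJG26} bound the mean-square tracking error of Adam under different hypotheses, including bounded gradients, conditional excitation and small $\beta_1$. Our contraction step is the standard one for inexact time-varying fixed-point iterations \cite[Theorem~1]{BD18}; see \cite{BMCD21} for high-probability versions. Our descent step is the projected-gradient argument of \cite{GLZ16}, in the form used in \cite{SSHW26}. Falling back on a trivial bound is also a familiar device. What is new here is the observation that it makes the analysis of noise averaging unnecessary.

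\section{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm and $[T]=\{1,\dots,T\}$. Squares $\bm x^{\odot2}$ and square roots of vectors are taken entrywise. For $\bA\succ0$, let $\norm{\bm x}_{\bA}^2=\bm x^\top\bA\bm x$, and let $\Proj^{\bA}(\bm z)$ be the point of $\Theta$ nearest to $\bm z$ in this norm. The symbol $\lesssim$ hides a universal constant.

\subsection{Problem setup}
We use the model of \cite{SSHW26}. The samples are adapted to a filtration $(\F_t)_{t\ge0}$, and $\Pi_t$ in \eqref{eq:opt} is the conditional law of $X_t$ given $\F_{t-1}$. As in that paper, differentiation commutes with this conditional expectation. For $t\ge1$, the sampled gradient, its conditional mean and the noise are
\[
 \bg_t:=\nabla_{\bth}g(\bth_{t-1},X_t),\qquad
 \bh_t:=\E[\bg_t\mid\F_{t-1}]=\nabla G_t(\bth_{t-1}),\qquad
 \bxi_t:=\bg_t-\bh_t .
\]
Each assumption below is required almost surely for every $t\ge 1$.

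\begin{assumption}[Bounded domain and interior minimizers]\label{as:domain}
The diameter of $\Theta$ is at most $R$, and $\bth_t^\star$ lies in the interior of $\Theta$. In particular, $\nabla G_t(\bth_t^\star)=\bm0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The map $\nabla G_t$ is $L$-Lipschitz on $\Theta$, where $L>0$.
\end{assumption}

\begin{assumption}[Conditionally sub-Gaussian noise]\label{as:noise}
For a constant $\sigma>0$, every unit vector $\bm a$ satisfies $\E[\exp(\ip{\bm a}{\bxi_t}^2/\sigma^2)\mid\F_{t-1}]\le2$.
\end{assumption}

Fix $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in(0,1)$. Starting from $\bth_0\in\Theta$ and $\bm m_0=\bm v_0=\bm0$, projected Adam computes
\begin{equation}\tag{Adam}\label{eq:adam}
\begin{aligned}
 \bm m_t&=\beta_1\bm m_{t-1}+(1-\beta_1)\bg_t,
 &\mhat_t&=\bm m_t/(1-\beta_1^t),\\
 \bm v_t&=\beta_2\bm v_{t-1}+(1-\beta_2)\bg_t^{\odot2},
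 &\vhat_t&=\bm v_t/(1-\beta_2^t),\\
 \bP_t&=\Diag\bigl(\sqrt{\vhat_t}+\epsilon\bigr)^{-1},
 &\bth_t&=\Proj^{\bA_t}\bigl(\bth_{t-1}-\alpha\bP_t\mhat_t\bigr).
\end{aligned}
\end{equation}
The predictable preconditioner $\tP_t$ of \cite{SSHW26} is defined by
\[
 \bm s_t:=\E[\bg_t^{\odot2}\mid\F_{t-1}],\qquad
 \vtil_t:=\beta_2\bm v_{t-1}+(1-\beta_2)\bm s_t,\qquad
 \tP_t:=\Diag\bigl(\sqrt{\vtil_t}+\epsilon\bigr)^{-1}.
\]
Both $\bP_t$ and $\tP_t$ have operator norm at most $1/\epsilon$. Following \cite{SSHW26}, the projection uses $\bA_t=\bm I$ for tracking and $\bA_t=\tP_t^{-1}$ for stationarity.

Throughout, we fix an integer horizon $T\ge1$ and a failure probability $\delta\in(0,1)$, and put
\begin{equation}\label{eq:scales}
 \nu:=d+\log(T/\delta),\qquad S:=\sigma\sqrt{10\nu},\qquad M:=LR+S .
\end{equation}
In the proofs, $S$ bounds the noise and $M$ bounds the sampled gradients.

\section{Theoretical Results}
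\subsection{Tracking under adaptive strong monotonicity}
The tracking theorem has one further hypothesis, which makes a preconditioned step along the mean gradient contractive.

\begin{assumption}[Adaptive strong monotonicity]\label{as:mono}
For a constant $\mu>0$, almost surely,
\[
 \bigl\langle\bth-\bth',\,\tP_t\bigl(\nabla G_t(\bth)-\nabla G_t(\bth')\bigr)\bigr\rangle
 \ge\mu\norm{\bth-\bth'}^2
 \qquad(t\ge1,\ \bth,\bth'\in\Theta).
\]
\end{assumption}

Define the tracking error, the drift and the decay rates by
\begin{gather*}
 e_t:=\norm{\bth_t-\bth_t^\star},\qquad
 \Delta_t:=\norm{\bth_t^\star-\bth_{t+1}^\star},\qquad
 \mathfrak D_t:=\sum_{k=1}^{t}\rho^{t-k}\Delta_{k-1}^2,\\
 \rho:=1-\alpha\mu/2,\qquad \lambda_i:=\max\{\rho,\beta_i\}\quad(i=1,2).
\end{gather*}
The initial target $\bth_0^\star$ may be any point of $\Theta$. The following theorem is proved in Appendix~\ref{app:tracking}.

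\begin{theorem}[High-probability tracking bound]\label{thm:tracking}
Let Assumptions~\ref{as:domain}--\ref{as:noise} and~\ref{as:mono} hold, and run \eqref{eq:adam} with $\bA_t=\bm I$ and $0<\alpha\le\mu\epsilon^2/L^2$. With probability at least $1-\delta$, every $t\in[T]$ satisfies
\begin{equation}\label{eq:main}
 e_t^2\le\rho^te_0^2+\frac{4\mathfrak D_t}{\alpha\mu}
 +\frac{97\beta_1^2L^2R^2+24(1-\beta_1^2)S^2}{\mu^2\epsilon^2}
 +\frac{12\alpha M^4}{\mu\epsilon^4}
 \left[\beta_2t\lambda_2^{t-1}+\frac{2(1-\beta_2)}{\alpha\mu}\right].
\end{equation}
\end{theorem}

\paragraph{Comparison with the original theorem.}
Under the same assumptions, and for $\alpha\le\min\{\mu\epsilon^2/(4L^2),1/\mu\}$, the conclusion of \cite[Theorem~3.1]{SSHW26} is
\begin{equation}\label{eq:source}
\begin{aligned}
 e_t^2\lesssim{}&\rho^te_0^2+\frac{\mathfrak D_t}{\alpha\mu}
 +\frac1{\mu^2\epsilon^2}\left\{\beta_1^2L^2R^2
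 +\frac{\sigma^2\nu}{1+\beta_1}\bigl[1-\beta_1+\alpha\mu\beta_1t\lambda_1^{t-1}\bigr]\right\}\\
 &+\frac{\alpha(L^2R^2+\sigma^2\nu)^2}{\mu\epsilon^4}
 \left[\beta_2t\lambda_2^{t-1}+\frac{1-\beta_2}{\alpha\mu}\right].
\end{aligned}
\end{equation}
This follows from \eqref{eq:main} term by term, because $(1+\beta_1)^2\le4$ and Cauchy--Schwarz give
\begin{equation}\label{eq:compare}
 (1-\beta_1^2)S^2\le40\,\frac{1-\beta_1}{1+\beta_1}\,\sigma^2\nu,
 \qquad M^2\le11(L^2R^2+\sigma^2\nu).
\end{equation}
The transient $\alpha\mu\beta_1t\lambda_1^{t-1}$ is not needed. The appendix of \cite{SSHW26} specifies the constants $1$, $5$ and $160$ for the initialization, drift and $\beta_1^2L^2R^2$ terms. Ours are $1$, $4$ and $97$, so that version follows too.

\paragraph{Implications for the role of momentum.}
Since $\mu\le L/\epsilon$, the right side of \eqref{eq:main} exceeds $R^2$ once $\beta_1\ge0.11$. The explicit bound of \cite{SSHW26} does so once $\beta_1\ge0.08$. Whenever either bound improves on the diameter, the factor $(1-\beta_1)/(1+\beta_1)$ lies between $0.8$ and $1$. This explains why the proof can ignore noise averaging. It is a limitation of these bounds, and says nothing against the benefit of momentum in the algorithm itself.

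\section{Projected stationarity without monotonicity}
We now take $\bA_t=\tP_t^{-1}$ and do not use Assumption~\ref{as:mono}. The projected-gradient mapping at $\bth_{t-1}$ and the variation of the objective along the trajectory are
\[
 \mathcal G_t:=\frac1\alpha\Bigl[\bth_{t-1}-\Proj^{\bA_t}\bigl(\bth_{t-1}-\alpha\tP_t\bh_t\bigr)\Bigr],
 \qquad
 V_T:=\sum_{t=1}^{T-1}\max\bigl\{G_{t+1}(\bth_t)-G_t(\bth_t),\,0\bigr\}.
\]
The next theorem is proved in Appendix~\ref{app:stationarity}.

\begin{theorem}[High-probability stationarity bound]\label{thm:stationarity}
Let Assumptions~\ref{as:domain}--\ref{as:noise} hold, and suppose that $G_t\ge G^\star>-\infty$ on $\Theta$ for all $t\in[T]$. Run \eqref{eq:adam} with $\bA_t=\tP_t^{-1}$ and $0<\alpha\le\epsilon/(2L)$. With probability at least $1-\delta$,
\begin{align*}
 \frac1T\sum_{t=1}^T\norm{\mathcal G_t}_{\bA_t}^2
 \le{}&\frac{8\bigl(G_1(\bth_0)-G^\star+V_T\bigr)}{\alpha T}
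 +\frac{73\beta_1^2L^2R^2+18(1-\beta_1^2)S^2}{\epsilon}\\
 &+\frac{18M^4}{\epsilon^3}\left[1-\beta_2+\frac{\beta_2}{(1-\beta_2)T}\right].
\end{align*}
\end{theorem}

By \eqref{eq:compare}, this implies \cite[Theorem~4.1]{SSHW26}. That result requires $\alpha\le\epsilon/(4L)$ and has an additional term of order $\sigma^2\nu(1+\log T)/(\epsilon T)$.

\section{Conclusion}
The high-probability tracking and stationarity bounds of \cite{SSHW26} hold, outside a null set, on every trajectory whose noise vectors have norm at most $S$. The noise may even point in the same direction in every round. A guarantee that shows a gain from averaging at the customary value $\beta_1=0.9$ would first have to replace the term $\beta_1^2L^2R^2$ by a finer measure of how stale the past gradients are.

\begin{thebibliography}{BMCD21}
\bibitem[BC17]{BC17} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.
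\bibitem[BD18]{BD18} A.~Bernstein and E.~Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768, 2018.
\bibitem[BMCD21]{BMCD21} N.~Bastianello, L.~Madden, R.~Carli and E.~Dall'Anese. A stochastic operator framework for optimization and learning with sub-Weibull errors. arXiv:2105.09884, 2021.
\bibitem[CDH23]{CDH23} J.~Cutler, D.~Drusvyatskiy and Z.~Harchaoui. Stochastic optimization under distributional drift. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2108.07356.
\bibitem[DBBU20]{DBBU20} A.~D\'efossez, L.~Bottou, F.~Bach and N.~Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.
\bibitem[GLZ16]{GLZ16} S.~Ghadimi, G.~Lan and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Mathematical Programming}, 155, 2016. arXiv:1308.6594.
\bibitem[KB15]{KB15} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
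\bibitem[Nes18]{Nes18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Second edition, Springer, 2018.
\bibitem[SHW26]{SHW26} S.~Sahu, C.~J. Hogan and M.~T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.
\bibitem[SSHW26]{SSHW26} S.~Sahu, A.~Sarkar, C.~J. Hogan and M.~T. Wells. Adapt or forget: Provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[WWB18]{WWB18} R.~Ward, X.~Wu and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. arXiv:1806.01811, 2018.
\bibitem[ZJG26]{ZJG26} X.~Zheng, Y.~Jin and L.~Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879, 2026.
\end{thebibliography}

\appendix
\section{Proofs for tracking}\label{app:tracking}
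The proofs use only the textbook facts stated in Appendix~\ref{app:facts}. Define the gradient error $\bu_t$ by
\begin{equation}\label{eq:udef}
 \bP_t\mhat_t=\tP_t(\bh_t+\bu_t).
\end{equation}
We first bound $\bu_t$, for either choice of projection.

\begin{lemma}[Adam as an inexact gradient method]\label{lem:error}
Under Assumptions~\ref{as:domain}--\ref{as:noise}, with probability at least $1-\delta$, every $t\in[T]$ satisfies
\[
 \norm{\bu_t}^2\le3U+\frac{3M^4}{\epsilon^2}\beta_2^t,
 \qquad\text{where}\quad
 U:=4\beta_1^2L^2R^2+S^2+\frac{(1-\beta_2)M^4}{\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\mathbb P(|\ip{\bm a}{\bxi_t}|>S/2)\le2e^{-5\nu/2}$ for each unit vector $\bm a$. A union bound over $t\in[T]$ and the net in (F1) yields
\[
 \mathbb P\Bigl(\max_{t\in[T]}\norm{\bxi_t}>S\Bigr)\le2\cdot5^d\,Te^{-5\nu/2}\le\delta,
\]
since $e^{5/2}>10$. From now on assume that $\norm{\bxi_t}\le S$ for all $t\in[T]$. As $\nabla G_t(\bth_t^\star)=\bm0$, smoothness gives $\norm{\bh_t}\le LR$, and hence $\norm{\bg_t}\le M$.

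The vector $\mhat_t$ is a convex combination of $\bg_1,\dots,\bg_t$ in which $\bg_t$ has weight $(1-\beta_1)/(1-\beta_1^t)\ge1-\beta_1$. The gradient $\bg_t$ is within $S$ of $\bh_t$, and the earlier ones are within $S+2LR$ of $\bh_t$. Therefore
\[
 \norm{\mhat_t}\le M,\qquad \norm{\mhat_t-\bh_t}\le S+2\beta_1LR .
\]

Likewise $\vhat_t$ is a convex combination of $\bg_1^{\odot2},\dots,\bg_t^{\odot2}$, so all these vectors have entries in $[0,M^2]$. So does $\bm s_t$, because Assumption~\ref{as:noise} and $1+x\le e^x$ give $s_{t,i}=h_{t,i}^2+\E[\xi_{t,i}^2\mid\F_{t-1}]\le L^2R^2+\sigma^2$. Thus each entry of
\begin{equation}\label{eq:videntity}
 \vhat_t-\vtil_t=(\vhat_t-\bm v_t)+(\bm v_t-\vtil_t)
 =\beta_2^t\vhat_t+(1-\beta_2)(\bg_t^{\odot2}-\bm s_t)
\end{equation}
has absolute value at most $M^2(\beta_2^t+1-\beta_2)$.

Finally, solving \eqref{eq:udef} gives $\bu_t=(\mhat_t-\bh_t)+\Diag\bigl(\sqrt{\vtil_t}-\sqrt{\vhat_t}\bigr)\bP_t\mhat_t$. Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and $\norm{\bP_t\mhat_t}\le M/\epsilon$, we get
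\[
 \norm{\bu_t}\le2\beta_1LR+S+\frac{M^2}{\epsilon}\sqrt{1-\beta_2+\beta_2^t}.
\]
Now square and apply $(a+b+c)^2\le3(a^2+b^2+c^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Apply Assumption~\ref{as:mono} to two distinct points of $\Theta$. Since $\tP_t\nabla G_t$ is $(L/\epsilon)$-Lipschitz, we get $\mu\le L/\epsilon$. Hence $\alpha\mu\le1$ and
\begin{equation}\label{eq:trivial}
 e_t^2\le R^2\le\frac{L^2R^2}{\mu^2\epsilon^2}.
\end{equation}

For a second bound, put $\bm x=\bth_{t-1}-\bth_t^\star$. We have $\ip{\bm x}{\tP_t\bh_t}\ge\mu\norm{\bm x}^2$ and $\norm{\tP_t\bh_t}\le(L/\epsilon)\norm{\bm x}$, so
\[
 \norm{\bm x-\alpha\tP_t\bh_t}^2
 \le\bigl(1-2\alpha\mu+\alpha^2L^2/\epsilon^2\bigr)\norm{\bm x}^2
 \le(1-\alpha\mu)\norm{\bm x}^2\le\rho^2\norm{\bm x}^2 .
\]
The projection is nonexpansive and fixes $\bth_t^\star$, and $\norm{\bm x}\le e_{t-1}+\Delta_{t-1}$. By \eqref{eq:udef}, it follows that
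\[
 e_t\le\rho e_{t-1}+\bigl(\Delta_{t-1}+\alpha\norm{\bu_t}/\epsilon\bigr).
\]
Convexity of the square gives $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. As $1-\rho=\alpha\mu/2$, we obtain
\[
 e_t^2\le\rho e_{t-1}^2+\frac{4\Delta_{t-1}^2}{\alpha\mu}+\frac{4\alpha}{\mu\epsilon^2}\norm{\bu_t}^2 .
\]
Iterate this on the event of Lemma~\ref{lem:error}, using $\sum_{k=1}^t\rho^{t-k}\le2/(\alpha\mu)$ and $\sum_{k=1}^t\rho^{t-k}\beta_2^k\le\beta_2t\lambda_2^{t-1}$. For all $t\in[T]$,
\begin{equation}\label{eq:crude}
 e_t^2\le\rho^te_0^2+\frac{4\mathfrak D_t}{\alpha\mu}+\frac{24U}{\mu^2\epsilon^2}
 +\frac{12\alpha M^4}{\mu\epsilon^4}\beta_2t\lambda_2^{t-1}.
\end{equation}

Add $\beta_1^2$ times \eqref{eq:trivial} to $1-\beta_1^2$ times \eqref{eq:crude}. On the right, keep the factor $1-\beta_1^2$ on the summand $S^2$ of $U$, and bound it by $1$ on all other terms. The result is \eqref{eq:main}.
\end{proof}

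\section{Proofs for projected stationarity}\label{app:stationarity}
\begin{proof}[Proof of Theorem~\ref{thm:stationarity}]
The projection fixes $\bth_{t-1}$ and is nonexpansive in $\norm{\cdot}_{\bA_t}$. This gives the trivial bound
\begin{equation}\label{eq:trivial2}
 \norm{\mathcal G_t}_{\bA_t}^2\le\norm{\tP_t\bh_t}_{\bA_t}^2\le L^2R^2/\epsilon .
\end{equation}

For a second bound, put $\bm y=(\bth_{t-1}-\bth_t)/\alpha$ and $\bm w=\tP_t\bu_t$, so that $\norm{\bm w}_{\bA_t}^2\le\norm{\bu_t}^2/\epsilon$. By \eqref{eq:udef}, the two parts of (F2) give
\[
 \ip{\bh_t+\bu_t}{\bm y}\ge\norm{\bm y}_{\bA_t}^2,
 \qquad
 \norm{\mathcal G_t-\bm y}_{\bA_t}\le\norm{\bm w}_{\bA_t}.
\]
Since $\bA_t\succeq\epsilon\bm I$ and $\alpha\le\epsilon/(2L)$, (F3) implies
\[
 \frac{G_t(\bth_{t-1})-G_t(\bth_t)}{\alpha}
 \ge\ip{\bh_t}{\bm y}-\frac{\alpha L}2\norm{\bm y}^2
 \ge\frac34\norm{\bm y}_{\bA_t}^2-\ip{\bA_t\bm w}{\bm y}
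 \ge\frac14\norm{\bm y}_{\bA_t}^2-\frac12\norm{\bm w}_{\bA_t}^2 .
\]
Consequently,
\[
 \norm{\mathcal G_t}_{\bA_t}^2\le2\norm{\bm y}_{\bA_t}^2+2\norm{\bm w}_{\bA_t}^2
 \le\frac8\alpha\bigl(G_t(\bth_{t-1})-G_t(\bth_t)\bigr)+\frac6\epsilon\norm{\bu_t}^2 .
\]
The differences $G_t(\bth_{t-1})-G_t(\bth_t)$, for $t\in[T]$, sum to at most $G_1(\bth_0)-G^\star+V_T$. On the event of Lemma~\ref{lem:error}, averaging therefore yields
\begin{equation}\label{eq:crude2}
 \frac1T\sum_{t=1}^T\norm{\mathcal G_t}_{\bA_t}^2
 \le\frac{8\bigl(G_1(\bth_0)-G^\star+V_T\bigr)}{\alpha T}
 +\frac{18U}{\epsilon}+\frac{18M^4\beta_2}{\epsilon^3(1-\beta_2)T}.
\end{equation}
Every term on the right is nonnegative. Add $\beta_1^2$ times the average of \eqref{eq:trivial2} to $1-\beta_1^2$ times \eqref{eq:crude2}, and again keep the factor $1-\beta_1^2$ only on $S^2$.
\end{proof}

\section{Technical facts}\label{app:facts}
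\begin{description}
\item[(F1) A net of the sphere \textnormal{\cite[Chapter~4]{Ver18}}.]
There is a set $\mathcal N$ of at most $5^d$ unit vectors such that $\norm{\bm x}\le2\max_{\bm a\in\mathcal N}|\ip{\bm a}{\bm x}|$ for all $\bm x\in\mathbb R^d$.

\item[(F2) Projections \textnormal{\cite[Chapters~3 and~4]{BC17}}.]
Let $\Theta$ be nonempty, closed and convex, and let $\bA\succ0$. For $\bm z,\bm z'\in\mathbb R^d$ and $\bth\in\Theta$,
\[
 \bigl\langle\bA\bigl(\Proj^{\bA}(\bm z)-\bm z\bigr),\,\bth-\Proj^{\bA}(\bm z)\bigr\rangle\ge0,
 \qquad
 \norm{\Proj^{\bA}(\bm z)-\Proj^{\bA}(\bm z')}_{\bA}\le\norm{\bm z-\bm z'}_{\bA}.
\]

\item[(F3) The descent inequality \textnormal{\cite[Section~1.2]{Nes18}}.]
If $\nabla f$ is $L$-Lipschitz on the segment from $\bm x$ to $\bm x'$, then $f(\bm x')\le f(\bm x)+\ip{\nabla f(\bm x)}{\bm x'-\bm x}+\frac L2\norm{\bm x'-\bm x}^2$.
\end{description}

\end{document}
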